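# Disjoint targets are found at different times, and the conservation law for program search follows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva's conservation law states that the bits spent on reformulating a program search, plus the logarithm of the number of candidates still to be scored, are at least a fixed fraction of the Kolmogorov complexity of the target. We give a short proof from one observation: a search of expected cost $q$ can locate fewer than $2q$ pairwise disjoint sets. The fibers of a map are disjoint, so the solution is named by the reformulation and a position in a list of fewer than $2q$ entries. The proof covers deterministic and randomized search and raises the fraction to one. For a target with a single generating program, it also removes the hypotheses that the target is typical and that the reformulation keeps a single solution.

**Significance.** Knowledge built into a search replaces queries at most bit for bit. We show that this follows from the disjointness of different targets' solution sets, with no analysis of the score landscape.

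---

A search that finds a program also identifies it. If the search is cheap, the identification is short, so a complex target should be expensive to find. A search can get help by first reencoding the problem, but the reencoding must itself be described. How much can that help be worth?

Silva [1] answers this question for algorithms that see only the scores of their candidates. Let $s$ be a target of length $N$, let each slot of a program hold one of $d$ operations, and let $(\varphi,\psi)$ be the maps between the original and the reencoded problem. Under conditions recalled in SI Appendix A, his conservation law reads

$$
K(\varphi,\psi)+\log_2(\mathrm{search})\;\ge\;\frac{\log_2(d-1)}{\log_2 d}\,K(s)-O(\log N). \tag{1}
$$

He deduces this sequence form from a budget form, whose right side is $\kappa\log_2(d-1)$ up to a logarithmic term, where $\kappa$ is the coupling width. We prove both forms from one elementary lemma, and we obtain (1) with coefficient one.

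The ingredients are classical. Our lemma is the needle argument of Droste, Jansen and Wegener [2], with disjoint sets in place of points. Silva uses that argument for his Horner programs [1, Proposition 14], and its averaging step is the easy direction of Yao's principle [3]. Naming an object by its position in a computable list is standard [4]. Our contribution is to apply these two ideas to the fibers of the reformulation.

## 1. Disjoint Fibers and the Conservation Law

The original proof, the only one we know, compares both sides of (1) with the size of a witness cube, the set of assignments that change every coupled field. In the numbering of SI Appendix A of [1], it has four stages.

1. The score is flat outside the cube, so search must explore the cube (Lemmas 1 and 2, Theorem 1, Corollary 1).
2. The reencoded score is no more complex than a point of its cube (Proposition 5).
3. A typical score is as complex as a point of its own cube, so the maps must pay for the difference between the two cubes (Theorem 6).
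4. The coupling width bounds the minimal program size, which in turn bounds $K(s)$ (Theorem 7, Corollaries 6 and 7, Remark 9).

We compare complexity with search directly. Until a search succeeds it sees only zeros, so it follows one sequence of queries, and that sequence meets disjoint sets at different times. A search of expected cost $q$ therefore handles fewer than $2q$ disjoint sets. If $\tau$ is the only generating program, the solutions of the reencoded problem form the fiber $\psi^{-1}(\tau)$. Different programs have disjoint fibers, so the search handles fewer than $2q$ programs, and $\tau$ is one of them. Its position among them takes $\log_2 q+O(1)$ bits, and running it gives $s$. Hence

$$
K(\varphi,\psi)+\log_2(\mathrm{search})\;\ge\;K(s)-O(\log N). \tag{2}
$$

This argument uses no witness cube, coupling width, typicality or minimal program size. With the identity map in place of $\psi$, it gives the budget form. In that case the description we write down is essentially Silva's, and the lemma replaces the first two stages above. SI Appendix A gives the complete proofs.

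## 2. Discussion

The argument does not depend on the size of a fiber. It therefore covers reformulations that multiply witnesses whenever the original problem has a single solution. This settles that case of the question raised after Corollary 4 of [1]. We make no claim when both problems have several solutions.

Three other lines of work are close. Laplante and Magniez [5] derive query lower bounds by giving short descriptions to the positions an algorithm is likely to query. Their descriptions are conditional on the algorithm, while our list is computed without it. Montañez [6], following Dembski and Marks [7], shows that a fixed algorithm and fitness function can favor only a few target locations, and reads such bounds as conservation of information. Massey [8] bounds the expected number of guesses from below in terms of Shannon entropy.

As in [1], the remaining search is a worst case over a family of scores. The law does not constrain a method that reads the target itself.

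## SI Appendix A. The Conservation Law and Its Consequences

### Notation

Logarithms are to base 2, and $K$ is prefix Kolmogorov complexity. We write $\mathbf 1_Z$ for the indicator of a set $Z$ and $\mathbf 1_w$ for that of a point $w$. As in [1], a description of a pair of maps includes their domains and codomains. No result of [1] is used below.

### A.1. Definitions

**Definition 1 (Problem and coupling).** A problem $\mathcal P=(X,D,f,\alpha_0)$ has a finite set $X$ of variables, a domain $D$ of size $d$, a score $f:D^X\to\mathbb N$ and a baseline $\alpha_0\in D^X$. Its framework is $\mathrm{fw}(\mathcal P)=(X,D,\alpha_0)$. The score is *binary* if it takes values in $\{0,1\}$ and $f(\alpha_0)=0$.

An assignment $\alpha$ is *improving* if $f(\alpha)>f(\alpha_0)$. A *witness* of $S\subseteq X$ is an improving assignment that differs from $\alpha_0$ exactly on $S$. The set $S$ is *coupled* if it has a witness and no change confined to a proper subset of $S$ alters the baseline score. The *coupling width* $\kappa$ is the largest size of a coupled set, and the *budget* is $B=\kappa\log(d-1)$.

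On a given framework, $\mathcal A(S,m)$ is the family of binary scores for which $S$ is coupled with exactly $m$ witnesses.

**Definition 2 (Search cost).** A strategy for a family $\mathcal A$ of binary scores queries an unknown member of $\mathcal A$. It may be adaptive and randomized, and it may depend on $\mathcal A$ in any way. Its cost is the number of queries up to and including the first improving one, or $\infty$ if there is none. We write $\mathrm{search}(\mathcal A)$ for the infimum, over strategies, of the largest expected cost on a member of $\mathcal A$.

Allowing only deterministic strategies, adding nonbinary scores to the family, or demanding a witness instead of any improving assignment can only increase this quantity. Our lower bounds therefore hold under each of these conventions.

**Definition 3 (Reformulation).** A reformulation of $\mathcal P$ as $\mathcal P'=(X',D',f',\alpha_0')$ is a pair of maps $\varphi:D^X\to D'^{X'}$ and $\psi:D'^{X'}\to D^X$ with

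$$
f=f'\circ\varphi,\qquad f'=f\circ\psi,\qquad \alpha_0'=\varphi(\alpha_0).
$$

Put $\ell=1+\log|X|+\log|X'|$. Let $f$ be binary, so that $f'$ is binary too, and let $S$ be coupled for $f$ with a single witness. The reformulation is *coupling-structure-preserving* if $f'$ has a coupled set $\tilde S$, with $m'$ witnesses, such that

$$
K(\tilde S,m'\mid \mathrm{fw}(\mathcal P),S,\varphi,\psi)=O(\ell).
$$

The remaining search is $\mathrm{search}(\mathcal P')=\mathrm{search}(\mathcal A(\tilde S,m'))$, with the family taken on $\mathrm{fw}(\mathcal P')$.

### A.2. The Conservation Law

**Theorem 1 (Conservation law).** *Let $f$ be binary, let $S$ be coupled with a single witness, and let $(\varphi,\psi)$ be a coupling-structure-preserving reformulation. If $f$ or $f'$ has exactly one improving assignment, then*

$$
K(\varphi,\psi)+\log\mathrm{search}(\mathcal P')\;\ge\;K(f\mid \mathrm{fw}(\mathcal P),S)-O(\ell).
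$$

The theorem follows from one lemma.

**Lemma 1 (Disjoint targets).** *If $\mathcal A$ contains the indicators of $r\ge1$ pairwise disjoint sets $Z_1,\dots,Z_r$, then $\mathrm{search}(\mathcal A)\ge (r+1)/2$.*

*Proof.* Fix a strategy and its random choices, and record the queries it makes when every answer is $0$. On $\mathbf 1_{Z_i}$ it follows this sequence up to the first entry in $Z_i$, so its cost is the position of that entry, or $\infty$ if there is none. Disjoint sets give different positions, so the $r$ costs sum to at least $1+\dots+r$. The same then holds for the expected costs, and one of them is at least $(r+1)/2$. ∎

*Proof of Theorem 1.* If $f'=\mathbf 1_w$, let $\pi$ be the identity on $D'^{X'}$. Otherwise $f=\mathbf 1_w$, and we let $\pi=\psi$. In both cases $f'$ is the indicator of the fiber $\pi^{-1}(w)$. List, in lexicographic order, the values of $\pi$ whose fiber has its indicator in $\mathcal A(\tilde S,m')$. The list contains $w$, and by Lemma 1 its length $r$ is less than $2\,\mathrm{search}(\mathcal P')$.

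Given $\mathrm{fw}(\mathcal P)$ and $S$, a decoder reads $(\varphi,\psi)$ in $K(\varphi,\psi)$ bits, then $(\tilde S,m')$ in $O(\ell)$ bits, then one bit selecting $\pi$. It computes the list, since membership in $\mathcal A(\tilde S,m')$ is a finite check. Now knowing $r$, it reads the position of $w$ in $\lceil\log r\rceil$ bits and outputs $f=\mathbf 1_{\pi^{-1}(w)}\circ\varphi$. This description is self-delimiting and has length at most $K(\varphi,\psi)+\log\mathrm{search}(\mathcal P')+O(\ell)$. ∎

**Corollary 1 (Budget form).** *If in addition $f$ is typical, meaning that $K(f\mid\mathrm{fw}(\mathcal P),S)\ge B-c$ for a constant $c$, then*

$$
K(\varphi,\psi)+\log\mathrm{search}(\mathcal P')\;\ge\;B-O(\ell).
$$

*Proof.* Substitute the hypothesis into Theorem 1. ∎

Corollary 1 contains Theorem 6 of [1]. That theorem assumes that $\tilde S$ has a single witness and that $f'$ is supported on the assignments differing from $\alpha_0'$ exactly on $\tilde S$. Together these say that $f'$ has exactly one improving assignment. Its further hypotheses, $|S|=\kappa$ and polynomial size of the reformulation, are not needed. For $d\ge3$, division by $\log(d-1)$ gives the form in units of coupling width, Corollary 4 of [1].

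### A.3. Type Discovery and the Connection to $K(s)$

**Definition 4 (Type discovery).** Fix a register machine whose catalog $D$ of operations contains the identity. A program consists of a control frame $F$ with a set $X$ of slots, a typing $\tau\in D^X$ and a register assignment $\rho$. A slot is *occupied* if its type is not the identity, and the baseline occupies no slot. A typing $\tau$ *generates* a target $s$ of length $N$ if, for some $\rho$, the first $N$ outputs of $(F,\tau,\rho)$ are $s$. The score $f$ is the indicator of the generating typings.

We use only one property of the machine: its programs can be simulated.

**Corollary 2 (Sequence form).** *Let $(F,\tau,\rho)$ output $s$, where $\tau$ occupies a set $S^*\neq\emptyset$ of least size among the generating typings. Suppose that $K(F,N,S^*)$, $K(\rho\mid F,\tau)$ and $\ell$ are $O(\log N)$. Then*

$$
K(\varphi,\psi)+\log\mathrm{search}(\mathcal P')\;\ge\;K(s)-O(\log N)
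$$

*in each of the following cases:*

*(a) $\tau$ is the only generating typing, and the reformulation is coupling-structure-preserving for $S=S^*$;*

*(b) the hypotheses of Corollary 1 hold.*

*Proof.* (a) Here $f=\mathbf 1_\tau$, so $S^*$ is coupled with a single witness and Theorem 1 applies. The frame gives $\mathrm{fw}(\mathcal P)$, the score gives $\tau$, and running $(F,\tau,\rho)$ for $N$ outputs gives $s$. Hence $K(s)\le K(f\mid\mathrm{fw}(\mathcal P),S^*)+O(\log N)$, and Theorem 1 gives the claim.

(b) By minimality $S^*$ is coupled, so $|S^*|\le\kappa$. The typing $\tau$ is one of the $(d-1)^{|S^*|}\le 2^B$ typings that occupy exactly $S^*$. Hence $K(s)\le B+O(\log N)$, and Corollary 1 gives the claim. ∎

Case (a) contains the law as stated in the main text of [1], and case (b) contains the version in its Remark 9. Both have coefficient one, so both imply (1).

**Remark 1 (What the control structure includes).** Corollary 2 makes explicit two conventions of [1]. The first is $\ell=O(\log N)$, which Remark 9 there uses to absorb the error term. The second is that the location of the occupied slots counts as part of the control structure. Corollary 6 of [1] treats this location as given, which is automatic when every slot is occupied.

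Without the second convention even (1) is false. Take one register modulo 3, starting at 0, and $N$ slots, each adding 0, 1 or 2 and followed by an output. Then $d=3$, $K(F,N)=O(\log N)$, and typings correspond bijectively to targets.

Draw $\tau$ uniformly. At most $2^L$ strings have prefix complexity at most $L$ under any fixed condition. Each of the events

$$
K(s)\le N\log 3-2,\qquad K(f\mid\mathrm{fw}(\mathcal P),S^*)\le |S^*|-2
$$

therefore has probability at most $1/4$, the second by conditioning on $S^*$. Also $0<|S^*|\le 3N/4$ with probability tending to one. For large $N$, choose a $\tau$ that meets this size bound and avoids both events.

Its score is typical, since $B=|S^*|$. For the identity reformulation $2^{|S^*|}$ queries suffice, so the left side of (1) is at most $3N/4+O(\log N)$. The right side is at least $N-O(\log N)$.

**Remark 2 (The coefficient one is optimal).** In the same frame, some $\tau\in\{1,2\}^N$ has $K(s)>N-1$. Every slot is occupied, so Corollary 2 applies. For the identity reformulation its left side is at most $N+O(\log N)\le K(s)+O(\log N)$.

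### A.4. The Coupling Barrier

The proofs above do not use the query bounds of the coupling barrier [1, Corollary 1]. For completeness we derive them as well.

**Corollary 3 (Coupling barrier).** *Let $|S|=k\ge1$, let $Q$ be the set of the $(d-1)^k$ assignments that differ from $\alpha_0$ exactly on $S$, and let $1\le m\le|Q|$. Then*

$$
\mathrm{search}(\mathcal A(S,m))>\frac{(d-1)^k}{2m}.
$$

*A deterministic strategy that succeeds on the whole family makes at least $(d-1)^k-m+1$ queries in $Q$ on some member.*

*Proof.* The indicator of every $m$-subset of $Q$ lies in $\mathcal A(S,m)$. There are $\lfloor |Q|/m\rfloor$ pairwise disjoint such subsets, so Lemma 1 gives the first bound. For the second, answer $0$ until the strategy has queried $|Q|-m$ points of $Q$, or forever if it never does, and place the $m$ witnesses among the unqueried points of $Q$. ∎

In the relaxed families of [1], a change to a proper subset of $S$ gains at most $\delta\ge0$ over the baseline score $v$, and a witness gains at least $\Delta>\delta$. These families contain the scores just used, with the values $0$ and $1$ replaced by $v$ and $v+\lceil\Delta\rceil$. Both bounds therefore hold for them too.

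## References

1. J. M. Silva, The program is still there, and searching for it obeys a conservation law. arXiv:2606.13799 (2026).
2. S. Droste, T. Jansen, I. Wegener, Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems* 39, 525–544 (2006).
3. A. C. Yao, Probabilistic computations: Toward a unified measure of complexity. *Proc. 18th Annual Symposium on Foundations of Computer Science*, 222–227 (1977).
4. M. Li, P. M. B. Vitányi, *An Introduction to Kolmogorov Complexity and Its Applications*, 4th ed. (Springer, 2019).
5. S. Laplante, F. Magniez, Lower bounds for randomized and quantum query complexity using Kolmogorov arguments. arXiv:quant-ph/0311189 (2003).
6. G. D. Montañez, The famine of forte: Few search problems greatly favor your algorithm. arXiv:1609.08913 (2016).
7. W. A. Dembski, R. J. Marks II, The search for a search: Measuring the information cost of higher level search. *Journal of Advanced Computational Intelligence and Intelligent Informatics* 14, 475–486 (2010).
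8. J. L. Massey, Guessing and entropy. *Proc. IEEE International Symposium on Information Theory*, 204 (1994).
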